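\documentclass[aps, pra, onecolumn, 10pt, tightenlines, notitlepage]{revtex4-1}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\begin{document}
\title{A short proof of multiplicative precision for randomized benchmarking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Randomized benchmarking can resolve very small gate error rates because long gate sequences amplify them.
Harper, Hincks, Ferrie, Flammia, and Wallman made this precise by proving that an adaptive ratio estimator finds an error rate $r$ to multiplicative precision using a number of measurements nearly logarithmic in $1/r$.
Their proof locates the random sequence length $m$ at which the estimator stops and then propagates the sampling errors through an $m$th root.
In this paper, we give a shorter proof for the same estimator and the same sample complexity.
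The estimated decay parameter is exactly a power of the true one, $m$ cancels from the exponent, and the stopping rule keeps the exponent close to one.
The proof needs no asymptotic expansion, has explicit constants, and covers every error rate $0<r<1$ and every relative precision $0<\epsilon\le 1$.
\end{abstract}

\maketitle

\section{Introduction}

As quantum gates improve, an estimate of their error rate is informative only if its uncertainty shrinks with the rate itself.
Randomized benchmarking (RB)~\cite{Knill2008,Magesan2011} meets this need by encoding the error rate $r$ in an exponential decay that can be followed to long sequence lengths.
Harper et al.~\cite[Theorem~1]{Harper2019} proved that a ratio estimator with doubling sequence lengths achieves $|\hat r-r|\le O(\epsilon r)$ with probability $1-\delta$, for sufficiently small $\epsilon$, from
\begin{align}\label{eq:M}
M=O\biggl(\frac{1}{\epsilon^2}\log\bigl(\tfrac1r\bigr)\log\Bigl[\tfrac1\delta\log\bigl(\tfrac1r\bigr)\Bigr]\biggr)
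\end{align}
measurements, where the implied constant depends on the size of the initial signal.

This guarantee has since been used beyond standard RB.
Flammia and Wallman~\cite{Flammia2020} modified its proof to estimate many Pauli eigenvalues in parallel, and Chen et al.~\cite{Chen2024} invoke it for learning the Pauli noise of a gate set.
Ref.~\cite{Helsen2022} places it among other methods of fitting RB data, and Ref.~\cite{Xu2026} uses a ratio at two depths to learn quantum dynamics.
The proofs of \eqref{eq:M} that we know of are the original one and its modification in Ref.~\cite{Flammia2020}.
After a concentration bound, the original proof uses the last two rounds of the algorithm to confine the final signal to a window, deduces that the final length $m$ is of order $1/r$, bounds the estimator above and below, and expands both bounds in $1/m$.

In this paper, we replace those four steps by an exact identity, Eq.~\eqref{eq:power}, together with a cutoff that is fixed before any data are taken.
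The algorithm and the concentration step are those of Ref.~\cite{Harper2019}.
Reading a decay rate as a slope on a logarithmic plot is classical, and Sec.~IV of Ref.~\cite{Harper2019} already takes the logarithm of the estimator at fixed lengths to obtain a normal approximation, following Ref.~\cite{Katz1978}.
Our contribution is to observe that, on this scale, the adaptive stopping rule is itself a certificate of multiplicative precision.

Throughout, $\hat x$ denotes an estimate of $x$.
Logarithms inside $O(\cdot)$ are understood to be at least $1$, which matters only when $r$ is not small.

\section{Decay model}

We work in the model of Ref.~\cite{Harper2019}, in which the constant offset has been removed from the RB decay (see also Refs.~\cite{Muhonen2015,Fogarty2015}).
There are two unknowns, an amplitude $0<A\le 1$ that absorbs state preparation and measurement errors, and a decay parameter $0<p<1$.
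The error rate is $r=1-p$.
A measurement at sequence length $m$ returns a random number in $[-1,1]$ with mean $Ap^m$, and different measurements are independent.
This includes the Bernoulli outcomes considered in Ref.~\cite{Harper2019}.
It also includes the difference of two binary outcomes used there to cancel the offset, at a cost of two runs per measurement.

\section{Estimating the decay rate as a slope}

Let $m_1=1$, let $m_i=2^i+1$ for $i\ge2$, and write $q_i=Ap^{m_i}$.
The estimator of Ref.~\cite{Harper2019} has one parameter, the sample size $t$.
\begin{description}
\item[Algorithm 1] The ratio estimator.
\begin{enumerate}
\item For $i=1,2,\ldots$, let $\hat q_i$ be the mean of $t$ measurements at length $m_i$.
Stop at the first $i$ with $\hat q_i\le\frac13\hat q_1$, and call this index $\ell$.
\item With $m=2^\ell$, output $\hat p=(\hat q_\ell/\hat q_1)^{1/m}$ and $\hat r=1-\hat p$.
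\end{enumerate}
\end{description}
A run whose output is undefined counts as a failure.

On a logarithmic plot the decay is a straight line, and the algorithm estimates its slope as a vertical drop divided by a horizontal distance.
The true and observed drops are
\begin{align}
D_i=\ln(q_1/q_i),\qquad \hat D_i=\ln(\hat q_1/\hat q_i).
\end{align}
As long as the $\hat q_i$ are positive, the algorithm stops at the first $i$ with $\hat D_i\ge\ln3$, so that $\ell\ge 2$.
Then $p=e^{-D_\ell/m}$ and $\hat p=e^{-\hat D_\ell/m}$, and therefore
\begin{align}\label{eq:power}
\hat p=p^{\theta},\qquad \theta=\hat D_\ell/D_\ell .
\end{align}
The factor $1/m$ has cancelled.
The stopping rule waits for a drop larger than $1$, and a small additive error in such a drop is also a small relative error.
The next section makes this quantitative.

\section{Proof of multiplicative precision}

\begin{thm}\label{thm:main}
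Let $0<\epsilon\le1$ and $0<\delta<1$, and let
\begin{align}\label{eq:parameters}
L=\Bigl\lceil\log_2\frac2r\Bigr\rceil,\qquad
\mu=\frac{Ap^5}{e^4},\qquad
t\ge\frac{50}{\mu^2\epsilon^2}\ln\frac{2L}{\delta}.
\end{align}
With probability at least $1-\delta$, Algorithm~1 stops after at most $Lt$ measurements and its output satisfies
\begin{align}
|\hat r-r|\le\epsilon r.
\end{align}
\end{thm}

For the smallest admissible $t$, the count $Lt$ obeys \eqref{eq:M}.
Since $\mu\ge(Ap)^5/e^4$, the implied constant depends only on $Ap$, as it does in Ref.~\cite[Lemma~2]{Harper2019}.
Thus Theorem~\ref{thm:main} contains the theorem of Harper et al.

We use two standard facts.
Hoeffding's inequality~\cite{Hoeffding1963} says that the mean of $t$ independent random variables in $[-1,1]$ differs from its expectation by more than $s>0$ with probability at most $2e^{-ts^2/2}$.
Bernoulli's inequality says that $(1-r)^\theta\ge1-\theta r$ for $\theta\ge1$, with the reverse inequality for $0\le\theta\le1$.
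In either case, $1-(1-r)^\theta$ lies between $r$ and $\theta r$.

Because the lengths $m_i$ are fixed, we may regard all the $\hat q_i$ as drawn in advance, with the algorithm reading only those it needs.
One lemma then suffices.

\begin{lem}\label{lem:drops}
With the parameters in \eqref{eq:parameters}, we have $D_L\ge2$.
Moreover, with probability at least $1-\delta$, every $i\le L$ satisfies $\hat q_i>0$ and $|\hat D_i-D_i|\le\epsilon/2$.
\end{lem}

\begin{proof}
As $L\ge2$, we have $D_L=2^L\ln(1/p)$.
The bounds $2/r\le2^L\le4/r=4+4p/r$ and $r\le\ln(1/p)\le r/p$ give
\begin{align}
2\le D_L\le4\ln(1/p)+4 .
\end{align}
Hence $q_i\ge q_L=Ap\,e^{-D_L}\ge\mu$ for $i\le L$.
By Hoeffding's inequality with $s=\mu\epsilon/5$ and the union bound,
\begin{align}
|\hat q_i/q_i-1|\le\epsilon/5\quad\text{for all }i\le L,
\end{align}
except with probability at most $2Le^{-t\mu^2\epsilon^2/50}\le\delta$.
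These ratios lie in $[4/5,\infty)$, where the logarithm has slope at most $5/4$.
So $|\ln\hat q_i-\ln q_i|\le\epsilon/4$, and adding the bounds for the indices $1$ and $i$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume the event of Lemma~\ref{lem:drops}.
Then $\hat D_L\ge2-\frac12>\ln3$, so the algorithm stops at some $\ell\le L$, after at most $Lt$ measurements.
The stopping rule gives $D_\ell\ge\hat D_\ell-\frac12\ge\ln3-\frac12>\frac12$, so the exponent in \eqref{eq:power} satisfies
\begin{align}
|\theta-1|=\frac{|\hat D_\ell-D_\ell|}{D_\ell}\le\epsilon .
\end{align}
By Bernoulli's inequality, $\hat r=1-(1-r)^\theta$ lies between $r$ and $\theta r$.
Therefore $|\hat r-r|\le\epsilon r$.
\end{proof}

\subsection{Comparison with the original proof}

Both proofs begin with concentration and a union bound, and they differ in two ways after that.

First, we control the signal at the fixed index $L$, which makes all the estimates up to $L$ accurate in relative terms, wherever the algorithm stops.
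Ref.~\cite[Lemma~3]{Harper2019} instead works at the random index $\ell$.
It combines the stopping inequality in round $\ell$ with the square of the opposite inequality in round $\ell-1$ to obtain
\begin{align}\label{eq:window}
(1-4\epsilon)^2/9<p^m\le(1+4\epsilon)/3 .
\end{align}
Our proof never examines round $\ell-1$, and its union bound is over a deterministic number of rounds.
It also needs no separate treatment of $\ell=2$, where the squaring argument does not apply because $m_1\ne2^1+1$.
(Exact data with $p=1/2$ give $p^m=1/16$, which violates \eqref{eq:window} for $\epsilon<1/16$. This is harmless in the small-$r$ regime of interest in Ref.~\cite{Harper2019}.)

Second, the original proof gains a factor $1/m$ by expanding an $m$th root and must then convert it to a factor $r$.
The identity \eqref{eq:power} compares the error in the drop directly with the drop.
This removes the estimate $m=\Theta(1/r)$, the two envelopes $\hat p_\pm$ with their rational functions of $\epsilon$, and the Taylor expansions in Eqs.~(21)--(24) of Ref.~\cite{Harper2019}.
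The size of $m$ can be read off afterwards if desired, since $D_\ell>\frac12$ and $\ell\le L$ give $p/(2r)<m\le4/r$.

\subsection{Choosing the sample size}

As in Ref.~\cite{Harper2019}, the required $t$ depends on the unknown parameters.
Any larger $t$ also works, so lower bounds on $Ap$ and $r$ are enough to set it.
The standard device of summable failure probabilities removes the need for a bound on $r$.
Given a lower bound $0<\mu_0\le\mu$, take $t_i=\lceil50(\mu_0\epsilon)^{-2}\ln[2i(i+1)/\delta]\rceil$ measurements in round $i$.
The union bound in Lemma~\ref{lem:drops} becomes $\sum_i\delta/[i(i+1)]\le\delta$, and the rest of the proof is unchanged.
The number of measurements is then at most $Lt_L$, which obeys \eqref{eq:M} with a constant depending on $\mu_0$.

\section{Conclusion}

We have shown that the multiplicative precision of the ratio estimator follows from one concentration bound and the identity $\hat p=p^{\hat D_\ell/D_\ell}$.
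The proof also separates the roles of the two design choices in the algorithm.
Doubling the length reaches a drop of order one in logarithmically many rounds without losing the signal, and the threshold prevents the algorithm from stopping before such a drop has occurred.
We have not optimized the constants, which are too conservative for planning experiments.
Like the original theorem, ours assumes independent measurements and a single exponential decay, and these assumptions must be checked separately on a real device.

\end{document}
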